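# On the role of the norm and of the dimension in Yurinskii's theorem

Claude

*Autonomous unpublished manuscript*

## 1) Introduction.

Let $\|\cdot\|$ be a norm on $\mathbf R^k$ and let $X_1,\dots,X_n$ be independent random vectors with mean zero. Write $F$ for the law of their sum $S$ and $G$ for the centered Gaussian law with the same covariance. Let $\pi(F,G)$ be the Prokhorov distance for the given norm, and put

$$\Pi(s)=\sup\Big\{\pi(F,G):\ \sum_jE\|X_j\|^3\le s\Big\}.$$

The supremum covers all $n$ and all covariances, singular ones included.

Theorem 1 of Le Cam (1988), which builds on Yurinskii (1977) and Dehling (1983), bounds $\Pi(s)$ in three cases. We find the true order in each of them, within absolute constants and for all $k$ and $s$. Entries larger than one are to be read as one.

| Norm | Le Cam's bound, logarithms omitted | Exact order |
|---|---|---|
| Hilbertian | $(ks)^{1/4}$ | $s^{1/4}+(k^{1/2}s)^{1/3}$ |
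| Worst norm on $\mathbf R^k$ | $(k^4s)^{1/4}$ | $s^{1/4}+(k^2s)^{1/3}$ |
| Maximum coordinate | $(k^{5/2}s)^{1/4}$ | $s^{1/4}+(k^{1/2}s)^{1/3}$ |

The fourth root is necessary, but it carries no factor of the dimension. The maximum norm costs no more than the Hilbertian one, not even a logarithm. More generally we prove the following.

1. For $\ell_q^k$, $1\le q\le\infty$, the order of $\Pi(s)$ is $\min\{1,\ s^{1/4}+k^{1/\min(q,2)-1/3}s^{1/3}\}$, uniformly in $q$. Up to constants, no norm does better than $\ell_\infty^k$ or worse than $\ell_1^k$.
2. Every norm has a constant $\Lambda$, defined by volumes, such that $\Pi(s)$ is at least of order $\min\{1,s^{1/4}+\Lambda s^{1/3}\}$. The reverse inequality holds if $\Lambda$ is multiplied by $(\log 2k)^{11/2}$.
3. For some norms a factor of order $(\log k)^{2/3}$ is needed there.

Le Cam's theorem was extended to the $\ell_q$ norms by Belloni et al. (2019) and by Cattaneo, Masini and Underwood (2025, 2026). In the worst case at a given $s$, their third moment bounds give at best $(k^{\max(1,2/q)}s)^{1/4}$.

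For the Euclidean norm there are also the quadratic Wasserstein bounds of Zhai (2018), Eldan, Mikulincer and Zhai (2020), Bonis (2020) and Ruan (2026). By truncation, Ruan's bound leads to a Euclidean coupling error of order $k^{1/6}s^{1/3}$ in probability, and we claim no novelty for that scale alone. Such bounds do not give the order of the Prokhorov distance, nor the right scale for the maximum norm.

The proof has three parts: a) two examples; b) a reduction, valid for any norm, to the comparison of two Gaussian measures; c) a coupling of those measures steered by a barrier function. Part c) removes the logarithm from the maximum norm, much as the theorem of Spencer (1985) does for sums with chosen signs.

Throughout, $c$ and $C$ are positive absolute constants. The $\varepsilon_j$ are independent symmetric signs, $g$ and $g_j$ are standard Gaussian variables or vectors, and $|\cdot|$ is the Euclidean norm.

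## 2) Two examples.

For linearly independent $x_1,\dots,x_m$ put

$$v(x_1,\dots,x_m)=\Big[\operatorname{vol}_m\big\{a\in\mathbf R^m:\ \|\textstyle\sum a_ix_i\|\le1\big\}\Big]^{-1/m}.$$

Let $\Lambda$ be the supremum of $m^{-1/3}v(x_1,\dots,x_m)$ over all $m\le k$ and all such families in the unit ball.

**Theorem 1.** *For every norm and every $s>0$,*

$$\Pi(s)\ge c\min\{1,\ s^{1/4}+\Lambda s^{1/3}\}.$$

*This remains true if one fixes any $n\ge k$ and allows only identically distributed, symmetric, bounded summands. Moreover $\Lambda\ge ck^{1/6}$ for every norm, and $\Lambda\ge ck^{1/q-1/3}$ for $\ell_q^k$.*

**Remark.** The first example below is classical in substance. The second is a lattice argument like that of Zhai (2018). The quantity $v$ is Banaszczyk's volume lower bound for discrepancy; see Dadush et al. (2018).

**Proof.** For the term $s^{1/4}$ it suffices, by monotonicity, to consider $h=s^{1/4}\le1/300$. Take $\|x\|=1$. Let $X_j$ equal $\pm hx$ with probability $h/(2n)$ each, and zero otherwise. The third moments add up to $s$, and $F\{\pm hx\}\ge h/e$. The measure $G$ is the law of $h^{3/2}gx$, so

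$$G\{z:\|z\|\ge h/2\}\le 48h^2.$$

Hence $\pi(F,G)\ge h/5$.

Next take linearly independent $x_1,\dots,x_m$ in the unit ball. Write $v=v(x_1,\dots,x_m)$ and $\tau=(s/m)^{1/3}$. Let $X_j$ take each of the $2m$ values $\pm\tau x_i$ with probability $1/(2n)$, and be zero otherwise. The third moments add up to at most $s$. The measure $F$ is carried by the lattice generated by the $\tau x_i$, while $G$ is the law of $\tau\sum g_ix_i$.

The standard normal density $\phi$ satisfies $\sum_{l\in\mathbf Z}\phi(t+l)\le1+\phi(0)<3/2$. The set $\{a:\|\sum a_ix_i\|\le v/3\}$ has volume $3^{-m}$. Thus $G$ gives mass at most $(3/2)^m3^{-m}\le1/2$ to the points within distance $\tau v/3$ of the lattice. It follows that $\pi(F,G)\ge\min\{1/2,\tau v/3\}$.

To bound $\Lambda$, choose coordinates in which the Euclidean ball is the smallest ellipsoid containing the unit ball. By the Dvoretzky–Rogers lemma there are $k$ contact points whose determinant has modulus at least $(k!/k^k)^{1/2}\ge e^{-k/2}$. For these, $v\ge c\sqrt k$. In $\ell_q^k$ the coordinate vectors give $v\ge ck^{1/q}$. ∎

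## 3) Reduction to a comparison of Gaussian measures.

Fix $r\ge3$. Let $W_r$ be the Wasserstein distance of order $r$ for the given norm. Write $N(A)$ for the centered Gaussian law with covariance $A$, and $D_r(A,A')=W_r(N(A),N(A'))$.

The metric $W_r$ is subadditive under convolution. Its $r$-th power is jointly convex, so conditional bounds may be integrated in $L^r$. The function $D_r$ is continuous, and Markov's inequality gives $\pi\le eW_r+e^{-r}$.

We use two standard inequalities for independent variables. If changing the $j$-th variable changes a function $\varphi$ by at most $c_j$, then

$$\|\varphi-E\varphi\|_{L^r}\le C\sqrt r\,\big(\textstyle\sum c_j^2\big)^{1/2}.\tag{1}$$

If $0\le\zeta_j\le h$ and $\sum E\zeta_j\le\mu$, then for $t\ge0$

$$E\exp\big(t\textstyle\sum\zeta_j/h\big)\le\exp\{(e^t-1)\mu/h\}.\tag{2}$$

For fixed vectors $x_1,\dots,x_n$ put $\Sigma=\sum x_jx_j^\top$ and $M=\sum\varepsilon_jx_jx_j^\top$. Let $B_r$ be the smallest constant such that, for all finite families,

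$$\big\|D_r(\Sigma+M,\Sigma)\big\|_{L^r}\le B_r\big(\textstyle\sum\|x_j\|^3\big)^{1/3}.$$

Section 4 will show that it is finite.

**Theorem 2.** *For every norm, for $0<s\le e^{-3}$ and $r=\log(1/s)$,*

$$\Pi(s)\le C\big(s^{1/4}+B_rs^{1/3}\big).$$

The proof needs four lemmas. Put $b=B_r+r^2$. Say that independent vectors $U_j$ *have size $s$* if $\sum E\|U_j\|^3\le s$ and $\|U_j\|^3\le s/r$ for all $j$. For such a family, (2) with $t=1$ and the inequality $x^r\le(r/e)^re^x$ give

$$\big\|\textstyle\sum\|U_j\|^3\big\|_{L^r}\le3s.\tag{3}$$

**Lemma 1.** *If the $U_j$ have size $s$ and $Q=\sum U_jU_j^\top$, then $\|D_r(Q,EQ)\|_{L^r}\le CB_rs^{1/3}$.*

**Proof.** Let $Q_l$ be the average of the first $2^l$ terms of a sequence of independent copies of $Q$. Let $U_j$ and $U_j'$ be the vectors that make up the first two copies.

Exchange $U_j$ and $U'_j$ whenever $\varepsilon_j=-1$. This preserves the joint law and leaves $Q_1$ fixed. It turns $Q_0$ into

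$$\tfrac12\sum(1+\varepsilon_j)U_jU_j^\top+\tfrac12\sum(1-\varepsilon_j)U_j'U_j'^\top .$$

Apply the definition of $B_r$ conditionally to each of the two sums, and then use (3). The result is $\|D_r(Q_0,Q_1)\|_{L^r}\le CB_rs^{1/3}$.

The matrix $Q_l$ is built in the same way from copies of the $2^{-l/2}U_j$, and these form a family of size $2^{-l/2}s$. Hence $\|D_r(Q_l,Q_{l+1})\|_{L^r}\le CB_r2^{-l/6}s^{1/3}$. Add these bounds, and use Fatou's lemma together with $Q_l\to EQ$ almost surely. ∎

The next lemma absorbs an occasional sign into a Gaussian variable with random variance.

**Lemma 2.** *There are an absolute constant $\rho\in(0,1)$, a pair of random variables $(\xi,V)$ and a random variable $V'$ with these properties.*

1. *$\xi$ equals $\pm1$ with probability $\rho/2$ each, and is zero otherwise.*
2. *$V$ and $V'$ take values in $[0,3]$, with $EV=1-\rho$ and $EV'=1$.*
3. *For an independent $g$, the variables $\xi+\sqrt V\,g$ and $\sqrt{V'}\,g$ have the same law.*

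**Proof.** Let $\mu$ be the convolution of the uniform laws on $[0,a_l]$, where $a_l=l^{-3/2}$, $l\ge1$. It is carried by $[0,3]$ and has Laplace transform

$$\hat\mu(u)=\prod_l\frac{1-e^{-a_lu}}{a_lu}.$$

Multiplying the $l$-th factor by $u$ gives the transform of $(\delta_0-\delta_{a_l})/a_l$. Therefore $u^m\hat\mu(u)$ is the transform of a signed measure on $[0,3]$ with total variation at most $2^m(m!)^{3/2}$. Since $\sum4^m(m!)^{3/2}/(2m)!$ converges, the function

$$\cos(\sqrt{2u})\,\hat\mu(u)=\sum_m\frac{(-2u)^m}{(2m)!}\,\hat\mu(u)$$

is the transform of a finite signed measure $\nu_+-\nu_-$ on $[0,3]$, of total mass one.

Choose $\rho$ so that $\rho\nu_+$ has mass $1/6$. Choose $a\in[3/5,6/5]$ so that $\rho\nu_++\frac56\delta_a$ has mean one, and take this as the law of $V'$. Give $(\xi,V)$ the law

$$\tfrac\rho2(\delta_1+\delta_{-1})\otimes\mu\ +\ \delta_0\otimes\big(\rho\nu_-+\tfrac56\delta_a\big).$$

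With $u=t^2/2$, both variables in 3) have characteristic function $\rho\hat\nu_+(u)+\frac56e^{-au}$ at $t$. Comparing their variances gives $EV=1-\rho$. ∎

**Lemma 3.** *For fixed vectors $x_j$,*

$$W_r\big(\mathcal L(\textstyle\sum\varepsilon_jx_j),N(\Sigma)\big)\le Cb\big(\sum\|x_j\|^3\big)^{1/3}.$$

**Proof.** Let $Y$ be the best constant that can stand in place of $Cb$ for families of at most $n$ vectors. It is finite, by the triangle inequality. Take such a family with $\sum\|x_j\|^3=1$, and let $\eta\in(0,1)$ be a small absolute constant.

The vectors with $\|x_j\|^3>\eta/r$ have norms adding up to at most $(r/\eta)^{2/3}$. Replacing their signs by Gaussian variables costs at most $Cr^2$. We now discard these vectors from all sums.

Let $(\xi_j,V_j)$ be independent copies of the pair in Lemma 2, independent of the signs. Put $J=\{j:\xi_j=0\}$. Then $\sum\varepsilon_jx_j$ has the law of

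$$\sum\xi_jx_j+\sum_{j\in J}\varepsilon_jx_j.$$

By (1), for $\eta$ small enough,

$$\big\|\textstyle\sum_{j\in J}\|x_j\|^3\big\|_{L^r}\le1-\rho+C\sqrt\eta\le1-\rho/2.$$

Condition on the $(\xi_j,V_j)$. Replace the sum over $J$ by a Gaussian vector with covariance $\sum_Jx_jx_j^\top$. This costs at most $(1-\rho/2)^{1/3}Y$.

Next change that covariance to $\sum V_jx_jx_j^\top$. Both random matrices have mean $(1-\rho)\Sigma$, and both come from families of size $6$. By Lemma 1 the change costs at most $CB_r$.

The law now obtained is that of $\sum(\xi_j+\sqrt{V_j}g_j)x_j$. By Lemma 2 it is also the law of $\sum\sqrt{V_j'}g_jx_j$. By Lemma 1 it lies within $CB_r$ of $N(\Sigma)$. Thus $Y\le(1-\rho/2)^{1/3}Y+Cb$, and so $Y\le Cb$ whatever $n$ may be. ∎

**Lemma 4.** *If the $X_j$ are centered and have size $s$, then $W_r(F,G)\le Cbs^{1/3}$.*

**Proof.** Let $A$ be the covariance of $S$, and let $F_l$ be the law of the average of $2^l$ independent copies of $S$. With independent copies $X_j'$, the sum $S$ has the law of

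$$\sum\tfrac12(X_j+X_j')+\sum\varepsilon_jU_j,\qquad U_j=\tfrac12(X_j-X_j').$$

The $U_j$ have size $s$, and $\sum EU_jU_j^\top=A/2$. Apply Lemma 3 conditionally on all $X_j$ and $X_j'$, and then use (3) and Lemma 1. This yields

$$W_r\big(F_0,\ F_1*N(A/2)\big)\le Cbs^{1/3}.$$

Now $F_l$ is the law of a sum of centered vectors of size $4^{-l}s$, with covariance $2^{-l}A$. Hence

$$W_r\big(F_l,\ F_{l+1}*N(2^{-l-1}A)\big)\le Cb\,4^{-l/3}s^{1/3}.$$

Add these inequalities, and note that $F_l\to\delta_0$ in $W_r$. ∎

**Proof of Theorem 2.** Put $\tau=(s/r)^{1/3}$ and $h=s^{1/4}$. Any fixed power of $r$ multiplied by $s^{1/3}$ is at most $Ch$.

Write $S=\bar S+\tilde S$, where $\bar S$ is the sum of the centered versions of $X_j1\{\|X_j\|\le\tau\}$. Let $(\bar T,\tilde T)$ be centered Gaussian with the covariance of $(\bar S,\tilde S)$. Then $\bar T+\tilde T$ has law $G$. The summands of $\bar S$ have size $8s$, so Lemma 4 gives

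$$\pi\big(\mathcal L(\bar S),\mathcal L(\bar T)\big)\le Cbs^{1/3}+s.$$

It remains to show that $\tilde S$ and $\tilde T$ are small.

Let $\zeta_j=\|X_j\|1\{\|X_j\|>\tau\}$ and $\mu=s/\tau^2=r^{2/3}s^{1/3}$. Then $\sum E\zeta_j\le\mu\le Ch$ and $\|\tilde S\|\le\sum\zeta_j+\mu$. The probability that some $\zeta_j$ exceeds $h$ is at most $s/h^3=h$. By (2) with $e^t=1+h/\mu$,

$$\Pr\big\{\textstyle\sum\zeta_j1\{\zeta_j\le h\}\ge4h\big\}\le e(\mu/h)^4=er^{8/3}s^{1/3}\le Ch.$$

Thus $\Pr\{\|\tilde S\|>Ch\}\le Ch$.

The covariance of $\tilde T$ is dominated by $A=\sum EX_jX_j^\top1\{\|X_j\|>\tau\}$. Let $m=\lceil r\rceil$. The measure

$$\frac1{m\tau^2}\sum_j\|x\|^2\,1\{\|x\|>\tau\}\Pr\{X_j\in dx\}$$

has mass at most $s/(m\tau^3)\le1$. Draw $x$ from it and put $Z=\varepsilon\tau x/\|x\|$, with $Z=0$ on the remaining mass. Then $m$ independent copies of $Z$ have size $2s$. Their sum has covariance $A$ and norm at most $m\tau$. By Jensen's inequality and Lemma 4,

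$$\big\|\,\|\tilde T\|\,\big\|_{L^r}\le m\tau+Cbs^{1/3}\le Cbs^{1/3}.$$

Markov's inequality and the triangle inequality for $\pi$ now give $\pi(F,G)\le C(h+bs^{1/3})$. Since $r^2s^{1/3}\le Ch$, the theorem follows. ∎

## 4) The exact order for the norms $\ell_q$.

Take first $2\le q\le\infty$. Rescaling a norm changes neither $\Pi$ nor $B_r$. We may therefore use the normalized norms $\|x\|_q=(k^{-1}\sum|x_i|^q)^{1/q}$, which increase with $q$. Put

$$p=\min(q,16),\qquad w_m=m^{-1}(k/m)^{1/4-2/p},\quad m=1,\dots,k.$$

The $w_m$ decrease. Let $\mathcal W$ be the set of diagonal matrices whose diagonal is a permutation of them. The $m$-th largest $|h_i|$ is at most $(k/m)^{1/p}\|h\|_p$, so

$$h^\top wh\le5k^{1/4}\|h\|_p^2\qquad(w\in\mathcal W).\tag{4}$$

For a symmetric matrix $M$ define, with $\|\cdot\|_{\rm tr}$ the trace norm,

$$\mathcal N(M)=\max_{w\in\mathcal W}\|w^{1/2}Mw^{1/2}\|_{\rm tr},\qquad[M]=\Big(k^{-2}\sum_{i,j}|M_{ij}|^p\Big)^{1/p}.$$

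**Lemma 5.** *There is a smooth function $\Phi\ge\|\cdot\|_q$, with $\Phi(0)\le2$ and with bounded derivatives of orders one to three, such that at every point $z$:*

1. *$|\langle\nabla\Phi(z),h\rangle|\le k^{1/16}\|h\|_p$ for all $h$;*
2. *$\nabla^2\Phi(z)\preceq18w$ for some $w\in\mathcal W$.*

**Remark.** The barrier used for $q>16$ is of the kind found in Batson, Spielman and Srivastava (2012) and in Allen-Zhu, Liao and Orecchia (2015). Pesenti and Vladu (2023) prove Spencer's theorem with such a function.

**Proof.** If $q\le16$, put $u_i=(1+z_i^2)^{1/2}$ and $\Phi(z)=\|u\|_q$. This function is 1-Lipschitz for $\|\cdot\|_q$. Its derivatives are bounded because $u_i\ge1$. Concavity of $t^{1/q}$ and the inequality $\Phi\ge1$ give

$$\nabla^2\Phi\preceq\frac{q-1}k\operatorname{diag}\big((u_i/\Phi)^{q-2}\big).$$

The $m$-th largest $u_i/\Phi$ is at most $(k/m)^{1/q}$. The corresponding diagonal entry is therefore at most $15w_m$.

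If $q>16$, let $\Phi(z)$ be the minimum over $t>\|z\|_\infty$ of

$$\Psi(t,z)=t+\frac1{14k}\sum_{i,\pm}(t\pm z_i)^{-7}.$$

Then $\Phi\ge\|\cdot\|_\infty$ and $\Phi(0)=8/7$. At the minimizing $t$, the numbers $u_{i\pm}=(t\pm z_i)^{-1}$ satisfy $\sum u_{i\pm}^8=2k$. Hence they are bounded, and $\partial_t^2\Psi\ge8$ there. The implicit function theorem shows that $\Phi$ is smooth with bounded derivatives.

Also $\nabla\Phi=\nabla_z\Psi$ and $\nabla^2\Phi\preceq\nabla_z^2\Psi$. The first relation gives $\sum|\partial_i\Phi|\le1$, which implies 1). The matrix $\nabla_z^2\Psi$ is diagonal, with entries $\frac4k(u_{i+}^9+u_{i-}^9)$. The $m$-th largest of these is at most $\frac8k(2k/m)^{9/8}\le18w_m$. ∎

We shall use the inequality of Powers and Størmer (1970) for positive semidefinite matrices:

$$\|A^{1/2}-A'^{1/2}\|_{\rm HS}^2\le\|A-A'\|_{\rm tr}.\tag{5}$$

**Lemma 6.** *For the norm $\|\cdot\|_q$ and any covariances $A$ and $A'$, with $M=A-A'$,*

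$$D_r(A,A')^2\le C\big(\mathcal N(M)+rk^{1/4}[M]\big).$$

**Proof.** By scaling we may assume $\mathcal N(M)+rk^{1/4}[M]=1$. We build the two Gaussian vectors in small steps, coupling each step according to the difference accumulated so far. This device is familiar from the coupling of diffusions; see Lindvall and Rogers (1986).

For a point $z$, let $y=\nabla\Phi(z)$. Let $w$ be the first element of $\mathcal W$, in some fixed order, that satisfies 2) of Lemma 5. Put $H=w+ryy^\top$.

We have $H=RR^\top$ for the $k\times(k+1)$ matrix $R=[w^{1/2},\sqrt r\,y]$. Hence $H^{1/2}MH^{1/2}$ and $R^\top MR$ have the same nonzero singular values. Lemma 5 gives $\|My\|_p\le k^{1/16}[M]$ and $|y^\top My|\le k^{1/8}[M]$. Together with (4) this yields

$$\|H^{1/2}MH^{1/2}\|_{\rm tr}\le\mathcal N(M)+2\sqrt r\,|w^{1/2}My|+r|y^\top My|\le6.$$

Define

$$\zeta=H^{-1/2}(H^{1/2}AH^{1/2})^{1/2}g,\qquad\zeta'=H^{-1/2}(H^{1/2}A'H^{1/2})^{1/2}g.$$

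These vectors have laws $N(A)$ and $N(A')$, whatever $z$ may be. By (5), $E(\zeta-\zeta')^\top H(\zeta-\zeta')\le6$.

Fix a large integer $L$. Start at $z_0=0$ and put $z_{i+1}=z_i+L^{-1/2}(\zeta_i-\zeta_i')$, where the pair $(\zeta_i,\zeta'_i)$ is formed at the point $z_i$ with a new $g$. The $\zeta_i$ are independent with law $N(A)$, and the $\zeta_i'$ are independent with law $N(A')$. Thus $z_L$ is the difference of two vectors with laws $N(A)$ and $N(A')$.

The function $f=e^{r\Phi}$ satisfies $\nabla^2f\preceq18rfH$. Since the derivatives of $\Phi$ are bounded, Taylor's formula gives

$$f(z+h)\le f(z)\big\{1+r\langle y,h\rangle+9r\,h^\top Hh+K|h|^3e^{K|h|}\big\},$$

with $K$ independent of $z$ and $h$. It follows that

$$Ef(z_{i+1})\le\big(1+54r/L+K'L^{-3/2}\big)Ef(z_i),$$

with $K'$ independent of $i$ and $L$. For large $L$ we obtain $E\exp(r\|z_L\|_q)\le e^{57r}$. Since $x\le57+e^{x-57}$, the $L^r$ norm of $\|z_L\|_q$ is at most $58$. ∎

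**Lemma 7.** *For $\ell_q^k$ with $2\le q\le\infty$, one has $B_r\le C(k^{1/6}+r^3)$.*

**Proof.** Suppose $\sum\|x_j\|_q^3=1$, so that $\sum\|x_j\|_p^3\le1$. Number the vectors by decreasing $\|x_j\|_p$. For $l\ge1$,

$$\sum_{j\le l}\|x_j\|_p^2\le l^{1/3},\qquad\sum_{j>l}\|x_j\|_p^4\le l^{-1/3}.$$

Let $M=\sum\varepsilon_jx_jx_j^\top$ and $M_l=\sum_{j>l}\varepsilon_jx_jx_j^\top$. Note that $[xx^\top]=\|x\|_p^2$. Apply Khintchine's inequality to each entry, and then Minkowski's inequality with exponent $p/2$. This gives

$$E[M]\le C,\qquad E[M_l]\le Cl^{-1/6}.$$

Take $w\in\mathcal W$. For each power of two $l\le k$, let $I_l$ be the set of positions that $w$ gives to the $w_i$ with $l\le i<2l$. By Hölder's inequality, the $I_l\times I_m$ block of any matrix $P$ has Hilbert–Schmidt norm at most $(lm)^{1/2-1/p}k^{2/p}[P]$. The same block of $w^{1/2}Pw^{1/2}$ therefore has Hilbert–Schmidt norm at most $(k^2/lm)^{1/8}[P]$.

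Let $l\le m$. Apply this bound separately to each of the first $l$ terms of $M$, which have rank one. Apply it also to $M_l$, whose block has rank at most $l$. The $I_l\times I_m$ block of $w^{1/2}Mw^{1/2}$ then has trace norm at most

$$(k^2/lm)^{1/8}\big(l^{1/3}+\sqrt l\,[M_l]\big).$$

This bound does not depend on $w$. Summing over powers of two,

$$E\mathcal N(M)\le C\sum_{l\le m\le k}(k^2/lm)^{1/8}l^{1/3}\le C\sum_{l\le k}(k/l)^{1/4}l^{1/3}\le Ck^{1/3}.$$

By (4), $\mathcal N(xx^\top)\le5k^{1/4}\|x\|_p^2$. So (1) yields

$$\|\mathcal N(M)\|_{L^r}\le C(k^{1/3}+\sqrt r\,k^{1/4}),\qquad\|[M]\|_{L^r}\le C\sqrt r.$$

Lemma 6 now gives $B_r^2\le C(k^{1/3}+r^{3/2}k^{1/4})\le C(k^{1/3}+r^6)$. ∎

The two sides can now be put together.

**Theorem 3.** *Let $k\ge1$ and $s>0$. The following hold with absolute constants.*

1. *For $\ell_q^k$, $1\le q\le\infty$,*
$$\Pi(s)\asymp\min\big\{1,\ s^{1/4}+k^{1/\min(q,2)-1/3}s^{1/3}\big\}.$$
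2. *For every norm on $\mathbf R^k$,*
$$c\min\{1,\ s^{1/4}+(k^{1/2}s)^{1/3}\}\le\Pi(s)\le C\min\{1,\ s^{1/4}+(k^2s)^{1/3}\}.$$

**Proof.** The lower bounds are in Theorem 1. The upper bounds are trivial for $s>e^{-3}$. For smaller $s$ and $q\ge2$ they follow from Theorem 2 and Lemma 7.

Suppose next that, in suitable coordinates, $|x|\le\|x\|\le d|x|$ with $d\le\sqrt k$. Lemma 7 for $q=2$ gives

$$B_r\le Cd(k^{1/6}+r^3)\le C(dk^{1/6}+r^{12}).$$

The last step holds because $r^3>k^{1/6}$ implies $d\le r^9$. With $r=\log(1/s)$ we have $r^{12}s^{1/3}\le Cs^{1/4}$, so Theorem 2 yields

$$\Pi(s)\le C\big(s^{1/4}+dk^{1/6}s^{1/3}\big).$$

For $\ell_q^k$ with $q\le2$, take $d=k^{1/q-1/2}$. For an arbitrary norm, John's theorem allows $d=\sqrt k$. ∎

**Remark.** Let $X_j=\xi_j/\sqrt n$, where the $\xi_j$ are independent, identically distributed and centered, with $E\|\xi_j\|^3\le1$, and let $n\ge k$. By Theorems 1 and 3, the largest possible distance has order

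$$n^{-1/8}+(k/n)^{1/6}$$

for the Hilbertian and maximum norms. It tends to zero exactly when $k=o(n)$, and the dimension does not affect its order while $k\le n^{1/4}$. Convergence uniform over all norms holds exactly when $k=o(n^{1/4})$. Le Cam's bounds require $k=o(n^{1/2})$, $k=o(n^{1/5})$ and $k=o(n^{1/8})$ in these three cases.

## 5) Arbitrary norms.

For any given norm the examples of Section 2 are the worst ones, apart from a power of $\log k$.

**Theorem 4.** *For every norm on $\mathbf R^k$ and every $s>0$,*

$$c\min\{1,\ s^{1/4}+\Lambda s^{1/3}\}\le\Pi(s)\le C\big(s^{1/4}+(\log2k)^{11/2}\Lambda s^{1/3}\big).$$

The proof uses two published results.

A) Let $x_1,\dots,x_n$ lie in a normed space of dimension $k$, and suppose that $v\le V$ for every linearly independent subfamily. Then there are a linear map $\Gamma$ on Euclidean $\mathbf R^k$ and vectors $u_j$ such that

$$|u_j|\le1,\qquad x_j=\Gamma u_j,\qquad E\|\Gamma g\|\le C(\log2k)^{7/2}V.$$

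This combines the two main theorems of Dadush, Nikolov, Talwar and Tomczak-Jaegermann (2018). They show that the hereditary discrepancy is within $C\log2k$ of the volume bound, and that the best such factorization is within $C(\log2k)^{5/2}$ of the hereditary discrepancy.

B) For symmetric $k\times k$ matrices $A_j$,

$$\big\|\,\|\textstyle\sum\varepsilon_jA_j\|_{\rm op}\big\|_{L^r}\le C\sqrt{r+\log k}\ \big\|\sum A_j^2\big\|_{\rm op}^{1/2}.$$

This is the matrix Khintchine inequality. It follows by integration from Theorem 4.1 of Tropp (2012).

**Proof.** The lower bound is Theorem 1. If $s>e^{-3}$ the upper bound is trivial. If $s<(2k)^{-8}$ it follows from statement 2) of Theorem 3. In the remaining range $r=\log(1/s)\le8\log2k$. By Theorem 2 it then suffices to prove

$$B_r\le C\Lambda(\log2k)^{9/2}(r+\log k).\tag{6}$$

Let $\sum\|x_j\|^3=1$. By subadditivity we may treat the small and the large vectors separately.

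Consider first those with $\|x_j\|\le k^{-3}$. Use coordinates in which $|x|\le\|x\|\le\sqrt k|x|$. Couple the two Gaussian measures through the square roots of their covariances. By (5),

$$D_r(\Sigma+M,\Sigma)\le C\sqrt{kr}\,\|M\|_{\rm tr}^{1/2}\le C\sqrt r\,k^{3/4}\|M\|_{\rm HS}^{1/2}.$$

Here $\sum|x_j|^4\le k^{-3}$. By (1), the $L^r$ norm of $\|M\|_{\rm HS}$ is at most $C\sqrt r\,k^{-3/2}$. These vectors therefore contribute at most $Cr$, which is within (6) because $\Lambda\ge c$.

The other vectors number $n\le k^9$. Any $m$ of them that are linearly independent satisfy

$$v\le\Lambda m^{1/3}\big(\textstyle\prod\|x_j\|\big)^{1/m}\le\Lambda,$$

by scaling and the inequality between the geometric and arithmetic means. Apply A) with $V=\Lambda$. Put

$$\Sigma_0=\sum u_ju_j^\top,\qquad M_0=\sum\varepsilon_ju_ju_j^\top,\qquad Z=(\Sigma_0+M_0)^{1/2}-\Sigma_0^{1/2}.$$

The covariance of $Zg$ is dominated by $\|Z\|_{\rm op}^2I$. Jensen's inequality and the comparison of Gaussian moments give

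$$D_r(\Sigma+M,\Sigma)\le C\sqrt r\,\|Z\|_{\rm op}\,E\|\Gamma g\|.\tag{7}$$

To bound $Z$, write

$$Z=\frac2\pi\int_0^\infty t^2\big\{(\Sigma_0+t^2)^{-1}-(\Sigma_0+M_0+t^2)^{-1}\big\}\,dt.$$

Let $R=(\Sigma_0+t^2)^{-1/2}$ and $\Theta=RM_0R$. The integrand is a difference of two positive contractions. It also equals $t^2R\{I-(I+\Theta)^{-1}\}R$. Its operator norm is thus at most $\min\{1,2\|\Theta\|_{\rm op}\}$.

Now $|Ru_j|\le1/t$ and $R\Sigma_0R\preceq\min\{1,n/t^2\}I$. So B) gives

$$\big\|\,\|\Theta\|_{\rm op}\big\|_{L^r}\le C\sqrt{r+\log k}\ \ t^{-1}\min\{1,\sqrt n/t\}.$$

Use the bound $1$ for $t\le1$ and this bound for $t>1$. The $L^r$ norm of $\|Z\|_{\rm op}$ is then at most $C\sqrt{r+\log k}\,\log2k$. Together with (7) and A), this proves (6). ∎

## 6) A logarithm that cannot be removed.

For the $\ell_q$ norms the lower bound of Theorem 1 is exact. For norms that mix many scales it need not be.

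**Theorem 5.** *In arbitrarily large dimensions $k$ there are a norm and a value of $s$ such that*

$$\Pi(s)\ge c\qquad\text{and}\qquad s^{1/4}+\Lambda s^{1/3}\le C(\log k)^{-2/3}.$$

**Proof.** Take a large integer $N$ and put $R=2^N$. Let $d$ range over the $N$ powers of two in $[R^2,R^3)$. Define $q_d$ by $d^{1/q_d}=Rd^{1/3}$, so that $2/3<1/q_d\le5/6$. Our space is the $\ell_1$-sum of the spaces $\ell_{q_d}^d$, with their usual norms. Its dimension lies between $R^2$ and $R^3$.

We first show that $\Lambda\le CR$. Take linearly independent $x_1,\dots,x_m$ in the unit ball. Let $Y_d$ be the component of $\sum g_jx_j$ in the block $d$. Since $q_d\le2$, summing over coordinates gives $E\|Y_d\|^{q_d}\le m$. Hence

$$E\|Y_d\|\le Rd^{1/3}(m/d)^{1/q_d}.$$

The sum of these bounds over $d\ge m$ is at most $CRm^{1/3}$. For $d<m$ the bound is at most $Rd^{1/3}(m/d)$. By Markov's inequality, with probability at least $1/2$,

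$$\sum_{d\ge m}\|Y_d\|\le CRm^{1/3},\qquad\|Y_d\|\le8Rd^{1/3}(m/d)^2\quad\text{for all }d<m.$$

For each $d<m$, cover the ball in the last inequality by at most $(24m^2/d^2)^d$ balls of radius $Rd^{1/3}$. The product of these numbers is at most $e^{Cm}$.

Some choice of one ball in each such block therefore determines a set of vectors $a\in\mathbf R^m$ with Gaussian measure at least $e^{-Cm}$. Its Lebesgue measure is at least as large. Its diameter for the norm $\|\sum a_jx_j\|$ is at most $CRm^{1/3}$. Hence $v(x_1,\dots,x_m)\le CRm^{1/3}$, as claimed.

Now let $\tau=1/(RN)$. Take as summands the vectors $\tau d^{-1/3}\varepsilon_{d,i}e_{d,i}$, where $e_{d,1},\dots,e_{d,d}$ are the coordinate vectors of the block $d$. The third moments add up to $s=N\tau^3$. Consequently $s^{1/4}+\Lambda s^{1/3}\le CN^{-2/3}$.

The corresponding Gaussian vector is obtained by putting $g_{d,i}$ in place of $\varepsilon_{d,i}$. By Hölder's inequality, its distance from the support of $F$ is at least

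$$\tau R\sum_d\frac1d\sum_{i\le d}\big|\,|g_{d,i}|-1\big|.$$

This variable has mean $c_0=E\big|\,|g|-1\big|>0$ and variance at most $1/N$. For large $N$ it exceeds $c_0/2$ with probability at least $1/2$. Thus $\pi(F,G)\ge c$. ∎

The best power of $\log2k$ in Theorem 4 therefore lies between $2/3$ and $11/2$, and we have not determined it.

All the optimality statements above concern bounds in terms of third moments. The summands of an empirical process on a class of sets are bounded, and no claim is made here about the best rate for that narrower problem.

## References

1) **Allen-Zhu, Z., Liao, Z. and Orecchia, L.** (2015). "Spectral sparsification and regret minimization beyond matrix multiplicative updates". *Proc. 47th ACM Symposium on Theory of Computing*.

2) **Batson, J., Spielman, D.A. and Srivastava, N.** (2012). "Twice-Ramanujan sparsifiers". *SIAM J. Comput.* vol **41**.

3) **Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I.** (2019). "Conditional quantile processes based on series or many regressors". *J. Econometrics* vol **213**.

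4) **Bonis, T.** (2020). "Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem". *Probab. Theory Related Fields* vol **178**.

5) **Cattaneo, M.D., Masini, R.P. and Underwood, W.G.** (2025). "Yurinskii's coupling for martingales". *Ann. Statist.* vol **53**; arXiv:2210.00362.

6) **Cattaneo, M.D., Masini, R.P. and Underwood, W.G.** (2026). "Higher-order Yurinskii coupling". arXiv:2611.41795.

7) **Dadush, D., Nikolov, A., Talwar, K. and Tomczak-Jaegermann, N.** (2018). "Balancing vectors in any norm". *Proc. 59th IEEE Symposium on Foundations of Computer Science*.

8) **Dehling, H.** (1983). "Limit theorems for sums of weakly dependent Banach space valued random variables". *Z. Wahrsch. Verw. Gebiete* vol **63**.

9) **Eldan, R., Mikulincer, D. and Zhai, A.** (2020). "The CLT in high dimensions: quantitative bounds via martingale embedding". *Ann. Probab.* vol **48**.

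10) **Le Cam, L.** (1988). "On the Prokhorov distance between the empirical process and the associated Gaussian bridge". Technical Report 170, Department of Statistics, University of California, Berkeley.

11) **Lindvall, T. and Rogers, L.C.G.** (1986). "Coupling of multidimensional diffusions by reflection". *Ann. Probab.* vol **14**.

12) **Pesenti, L. and Vladu, A.** (2023). "Discrepancy minimization via regularization". *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

13) **Powers, R.T. and Størmer, E.** (1970). "Free states of the canonical anticommutation relations". *Comm. Math. Phys.* vol **16**.

14) **Ruan, Y.** (2026). "Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions". arXiv:2611.33258.

15) **Spencer, J.** (1985). "Six standard deviations suffice". *Trans. Amer. Math. Soc.* vol **289**.

16) **Tropp, J.A.** (2012). "User-friendly tail bounds for sums of random matrices". *Found. Comput. Math.* vol **12**.

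17) **Yurinskii, V.V.** (1977). "On the error of the Gaussian approximation for convolutions". *Theory Probab. Appl.* vol **22**.

18) **Zhai, A.** (2018). "A high-dimensional CLT in $W_2$ distance with near optimal convergence rate". *Probab. Theory Related Fields* vol **170**.
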